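# Sharp Bounds on the Virtual Edges of Fractional Graph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional graph Laplacian of Maskey et al. (2023) joins distant nodes by "virtual edges", whose weight at distance $n$ they bound by a multiple of $n^{-\alpha}$. In this paper, we determine how far this bound can be improved. After correcting it for directed graphs, we prove that the exponent is optimal on unweighted graphs and that the optimal constant is a Bernstein constant $\beta_\alpha$ from approximation theory. For maximum degree $\Delta\ge4$, the optimal constant lies between $(1-\frac1{\Delta-1})\beta_\alpha$ and $(1-\frac1\Delta)\beta_\alpha$. At bounded degree, $\log_2n+O(1)$ independent cycles are necessary and sufficient to reach the order $n^{-\alpha}$. We then show that the bound does improve on average over the nodes. The squared weight of long virtual edges per node is $O(n^{-1-2\alpha})$ on planar graphs and $O(n^{-1/2-2\alpha})$ on isometric subgraphs of hypercubes, and both rates are attained.

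## 1 Introduction

A graph neural network that passes messages along edges needs $n$ layers before two nodes at distance $n$ can interact. Maskey et al. (2023) lift this restriction with the *fractional graph Laplacian* (FGL) $L^\alpha=U\Sigma^\alpha V^{\mathsf T}$, where $L=U\Sigma V^{\mathsf T}$ is the singular value decomposition of the symmetrically normalized adjacency (SNA). Entries of $L^\alpha$ between non-adjacent nodes are called *virtual edges*. Their Theorem 4.1 asserts that nodes at distance $n\ge2$ satisfy
$$
|(L^\alpha)_{ij}|\le\Big(1+\frac{\pi^2}2\Big)\Big(\frac{\|L\|}{2(n-1)}\Big)^{\alpha}.\tag{1}
$$

An upper bound does not tell us how far the model really reaches, and the simplest examples stay well below (1). The virtual edge between the ends of a path of length $n$, for instance, has order $n^{-1-\alpha}$. This paper identifies the extremal graphs, first for a single pair of nodes and then for a typical node.

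### 1.1 Decay Bounds for Matrix Functions

The use of polynomial approximation to bound entries of matrix functions goes back to Demko et al. (1984). Benzi et al. (2020) obtained the rate $n^{-\alpha}$ in this way for the spectral fractional Laplacian, and (1) adapts their argument. For that operator the rate was not optimal: Schweitzer (2022) improved it to $n^{-2\alpha}$ and conjectured a further improvement. One might expect the same for (1). Frobenius norm bounds on the long-range part of a matrix function have been derived from exponential entrywise decay (Frommer et al., 2021), which the FGL lacks.

### 1.2 Extremal Matrices

The closest earlier result is due to Montanaro and Shao (2024). For a continuous odd function $f$, they construct a tridiagonal matrix $J$ such that the corner entry of $f(J)$ equals an error of best polynomial approximation. This settles the question for matrices with freely chosen weights. The weights of an SNA, however, are dictated by the degrees, and at bounded degree they cannot be small. We use their matrix as a target and imitate it with unweighted graphs.

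### 1.3 Main Contributions

We find the exact asymptotics of the heaviest virtual edge of length $n$. For maximum degree $\Delta$, we determine the constant up to a factor $1+O(\Delta^{-2})$ (Theorem 3.3). We also explain the gap between paths and the extremal graphs: up to a logarithmic factor, each independent cycle can double the weight and can do no more (Theorem 3.4).

We then prove a stronger form of (1), which bounds all long virtual edges across a separator by the size of the separator (Theorem 4.1). It yields sharp rates for typical nodes (Theorem 4.2). Finally, for $\alpha<1$, we show that the fastest transfer over distance $n$ under the fractional Schrödinger equation takes time of order $n^\alpha$ (Proposition 5.1).

## 2 Preliminaries

Graphs are finite and unweighted, have no loops or multiple edges, and may be directed. The number of nodes is $N$, and $A_{ij}=1$ indicates an edge from $j$ to $i$. The SNA is $L=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2}$, with a zero row or column wherever a degree vanishes. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

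**Distances.** Let $d(i,j)$ be the distance when directions are ignored. The *split graph* is the undirected bipartite graph with nodes $i^{\rm in},i^{\rm out}$ and an edge $\{i^{\rm in},j^{\rm out}\}$ whenever $A_{ij}=1$. Its SNA $H$ satisfies $\|H\|\le1$ and
$$
H=\begin{pmatrix}0&L\\L^{\mathsf T}&0\end{pmatrix},\qquad (L^\alpha)_{ij}=f_\alpha(H)_{i^{\rm in},j^{\rm out}},\qquad f_\alpha(x)=\operatorname{sign}(x)|x|^\alpha .
$$
This is the usual description of a generalized matrix function (Arrigo et al., 2016). The *alternating distance* $\hat d(i,j)$ is the distance from $i^{\rm in}$ to $j^{\rm out}$ in the split graph. It is odd or infinite, and $\hat d\ge d$. On an undirected graph, $L^\alpha=f_\alpha(L)$, and $\hat d=d$ whenever $d$ is odd.

**Conventions.** If $\alpha$ is an odd integer, there are no virtual edges beyond distance $\alpha$. Unless stated otherwise, we therefore assume that $\alpha>0$ is not an odd integer, and that $n\ge4\alpha+10$ is odd. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$. We set
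$$
\gamma_\alpha=\frac2\pi\Big|\cos\frac{\pi\alpha}2\Big|,\qquad E_n(\alpha)=\min_{\deg p<n}\ \max_{[-1,1]}|f_\alpha-p| .
$$

## 3 The Heaviest Virtual Edge

In this section, we correct (1) and prove that the corrected bound is optimal. The proofs are in Appendix B.

### 3.1 The Correct Distance

The proof of (1) uses the vanishing of entries of ordinary powers of $L$, which corresponds to the directed distance. A polynomial applied to the singular values is not a polynomial in $L$, however, and with this distance there is no decay at all.

**Proposition 3.1.** *Let $k\ge3$, and add the edge $k\to1$ to the directed cycle $0\to1\to\dots\to2k-1\to0$. Both directed distances between $0$ and $k+1$ are at least $k-1$, but $(L^\alpha)_{k+1,0}=(1-2^{1-\alpha})/3$ for every $\alpha>0$.*

The constant needs correcting too. On the undirected path with four nodes, the corner entry of $L^3$ is $1/4$, while (1) allows less than $0.1$.

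Let $W_\alpha(n,\Delta)$ be the supremum of $|(L^\alpha)_{ij}|$ over all graphs with in- and out-degrees at most $\Delta$ and all pairs with $\hat d(i,j)\ge n$. Write $W_\alpha(n)$ when the degrees are unrestricted.

**Proposition 3.2.** *It holds that $W_\alpha(n)\le E_n(\alpha)\le\frac12\gamma_\alpha\Gamma(\alpha)(n-2-\alpha)^{-\alpha}$.*

For $\alpha=1/2$, the leading constant is below $0.4$, compared with about $4.2$ in (1).

### 3.2 The Optimal Constant

Our main result shows that the first inequality of Proposition 3.2 is asymptotically an equality, and that bounding the degree changes only the constant.

**Theorem 3.3.** *The limit $\beta_\alpha=\lim_n n^\alpha E_n(\alpha)$ exists in $(0,\infty)$, and*
$$
\lim_{n\to\infty}n^\alpha W_\alpha(n)=\beta_\alpha .
$$
*Moreover, for every integer $\Delta\ge4$,*
$$
\Big(1-\frac1{\Delta-1}\Big)\beta_\alpha\le\liminf_{n\to\infty}n^\alpha W_\alpha(n,\Delta)\le\limsup_{n\to\infty}n^\alpha W_\alpha(n,\Delta)\le\Big(1-\frac1\Delta\Big)\beta_\alpha .
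$$
*The lower bound already holds for connected undirected graphs with at most $\Delta n$ nodes and pairs with $d(i,j)=n$.*

Limits such as $\beta_\alpha$, and gamma function bounds for them, go back to Bernstein (1938), who treated $|x|^\alpha$. What is new is their attainment by graphs.

Our graphs consist of $\Delta-1$ parallel paths with extra edges in $O(\log n)$ layers. Near each end, sparse and dense layers alternate. This localizes an approximate null vector at the end node, as in the edge states of the model of Su et al. (1979), and replaces the small weights that an SNA cannot have.

### 3.3 The Role of Cycles

What separates these graphs from a path is their cycles. For a pair $i,j$ with $\hat d(i,j)<\infty$, let $r$ be the number of independent cycles (edges minus nodes plus one) in the component of the split graph containing $i^{\rm in}$. For a connected undirected bipartite graph, this is the number of independent cycles of the graph itself.

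**Theorem 3.4.**

*(a) Let $n\le\hat d(i,j)<\infty$, and suppose $K:=2^r\sqrt{d_i^{\rm in}d_j^{\rm out}}\le n$. Then*
$$
|(L^\alpha)_{ij}|\le C_\alpha K\log^{1+\alpha}(en/K)\,n^{-1-\alpha}.
$$

*(b) For every even $r$ with $2^r\le n$ and $4r<n$, there is a connected undirected bipartite planar graph with degrees at most $3$ and $r$ independent cycles in which two nodes at distance $n$ satisfy*
$$
|(L^\alpha)_{ij}|\ge c_\alpha2^r\,n^{-1-\alpha}.
$$

Thus the exponent $\alpha$ is optimal even on planar graphs of maximum degree $3$. Between nodes of bounded degree, a weight of order $n^{-\alpha}$ requires $\log_2n-O(1)$ cycles, and $\log_2n$ cycles suffice.

## 4 Virtual Edges at a Typical Node

The graphs of Section 3 are built around one pair of nodes. We now ask how many nodes can have heavy virtual edges at once. A node set $S$ *separates* $i$ and $j$ if every path between them, with directions ignored, meets $S$, possibly at an endpoint.

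**Theorem 4.1.** *For every graph and every node set $S$,*
$$
\sum_{\substack{\hat d(i,j)\ge n\\ S\text{ separates }i,j}}|(L^\alpha)_{ij}|^2\le C_\alpha|S|\,n^{-2\alpha}.
$$

The choice $S=\{j\}$ recovers the rate in (1). In general, all long virtual edges across a bottleneck together carry no more squared weight than $O(|S|)$ extremal ones.

We measure the long-range weight at a typical node by
$$
\tau_\alpha(n)=\frac1N\sum_{d(i,j)\ge n}|(L^\alpha)_{ij}|^2 .
$$
A *partial cube* is a graph whose metric $d$ embeds isometrically into a hypercube. Examples include trees and grids of any dimension.

**Theorem 4.2.**

*(a) Every graph satisfies $\tau_\alpha(n)\le C_\alpha(\log N)\,n^{-1-2\alpha}$.*

*(b) Every planar graph satisfies $\tau_\alpha(n)\le C_\alpha n^{-1-2\alpha}$. The undirected cycle with $4n+2$ nodes satisfies $\tau_\alpha(n)\ge c_\alpha n^{-1-2\alpha}$.*

*(c) Every partial cube satisfies $\tau_\alpha(n)\le C_\alpha n^{-1/2-2\alpha}$. The hypercube of dimension $2n+1$ satisfies $\tau_\alpha(n)\ge c_\alpha n^{-1/2-2\alpha}$.*

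Both theorems are proved in Appendix C. By (c), the factor $\log N$ in (a) cannot be replaced by $o(\sqrt{\log N})$. Part (c) is an analogue of the theorem of Peres (2004) on the noise sensitivity of weighted majorities.

**Remark 4.3.** Small weights do not make long jumps unlikely. Consider a walker on the hypercube of dimension $D=2n+1$ who jumps with probabilities proportional to $|(L^\alpha)_{ij}|$. The jump is longer than $D/4$ with probability tending to $1$ as $n\to\infty$ (Appendix C).

## 5 Propagation Time of the Fractional Schrödinger Equation

Heavy virtual edges also affect the dynamics. We consider the single-channel case $x'(t)=\mathrm iL^\alpha x(t)$ of the Schrödinger equation of Maskey et al. (2023).

**Proposition 5.1.** *Let $0<\alpha<1$. On every undirected graph, $d(i,j)\ge n$ implies $|\exp(\mathrm itL^\alpha)_{ij}|\le C_\alpha t\,n^{-\alpha}$ for all $t>0$. Conversely, for every $\varepsilon\in(0,1)$ there are a planar undirected graph, nodes at distance $n$, and a time $t\le C_\alpha\varepsilon^{-2\alpha}n^\alpha$ with $|\exp(\mathrm itL^\alpha)_{ij}|\ge1-\varepsilon$.*

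Almost the whole signal can therefore cross distance $n$ in time of order $n^\alpha$, and no faster. The example, given in Appendix D, uses the weak coupling mechanism of Wójcik et al. (2005).

## 6 Conclusion

We showed that the exponent in (1) is optimal once the right distance is used. We identified the optimal constant and the number of cycles needed to reach the optimal order. For typical nodes, we obtained faster rates that depend on the geometry of the graph.

**Limitations and Future Work.** We do not know the exact constant for a fixed degree, or whether the logarithm in Theorem 3.4(a) is needed. The best factor in Theorem 4.2(a) lies between $\sqrt{\log N}$ and $\log N$. It would be interesting to decide whether the hypercube is extremal among all graphs.

## A Resolvents and Weighted Paths

Throughout the appendices, $s=\sinh\theta>0$. We often use $\sinh^{\alpha-1}\theta\le\theta^{\alpha-1}e^{\alpha\theta}$.

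**Lemma A.1.** *Let $H$ be real symmetric with $(H^k)_{uv}=0$ for all $k<n$. For $0<\alpha<n$,*
$$
f_\alpha(H)_{uv}=\frac2\pi\cos\frac{\pi\alpha}2\int_0^\infty s^\alpha\operatorname{Re}\big[(H-\mathrm is)^{-1}\big]_{uv}\,ds .
$$

*Proof.* For $|\operatorname{Re}\alpha|<1$, apply the spectral theorem to the classical identity
$$
\int_0^\infty \frac{s^\alpha x}{x^2+s^2}\,ds=\frac{\pi f_\alpha(x)}{2\cos(\pi\alpha/2)}.
$$
The entry $[H(H^2+s^2)^{-1}]_{uv}$ is bounded as $s\to0$. By the Neumann series, it is $O(s^{-n-1})$ as $s\to\infty$. Both sides of the claim are thus analytic in $-1<\operatorname{Re}\alpha<n$, so they agree there. ∎

**Weighted paths.** Given $c_1,\dots,c_n>0$, put $c_0=c_{n+1}=0$ and $\delta_k=c_k+c_{k+1}$. Let $J=J(c)$ be the symmetric tridiagonal matrix indexed by $0,\dots,n$, with zero diagonal and
$$
J_{k-1,k}=b_k=c_k/\sqrt{\delta_{k-1}\delta_k}.
$$
It is the SNA of a weighted path and is unchanged when $c$ is rescaled.

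Call an undirected graph *layered* if its nodes split into layers $V_0,\dots,V_n$ with $V_0=\{j\}$ and $V_n=\{i\}$, all edges join consecutive layers, and any two consecutive layers span a nonempty biregular bipartite graph. Let $c_k$ count the edges between $V_{k-1}$ and $V_k$. The normalized indicators of the layers span an $L$-invariant subspace, on which $L$ has matrix $J(c)$. In particular, $(L^\alpha)_{ij}=f_\alpha(J)_{0n}$.

As for a transmission line, we define *impedances* $z_k>0$, up to a common factor, by
$$
\frac{z_{k+1}}{z_k}=\begin{cases}c_k/c_{k+1},&k\text{ odd},\\c_{k+1}/c_k,&k\text{ even},\end{cases}
$$
and we set
$$
M_z(\theta)=\begin{pmatrix}\cosh\theta&z^{-1}\sinh\theta\\z\sinh\theta&\cosh\theta\end{pmatrix},\qquad
\Phi_z(\theta)=\sqrt{\frac{z_n}{z_1}}\,\big[M_{z_n}(\theta)\cdots M_{z_1}(\theta)\big]_{11}.
$$
Note that $M_z(\theta)^\ell=M_z(\ell\theta)$.

**Lemma A.2.** *For every weighted path of length $n$,*
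$$
|f_\alpha(J)_{0n}|=\gamma_\alpha\int_0^\infty\frac{\sinh^\alpha\theta}{\Phi_z(\theta)}\,d\theta,\qquad \Phi_z(\theta)\ge\sinh(2\theta)\,e^{(n-2)\theta}.
$$

For equal weights, $\Phi_z(\theta)=\cosh n\theta$, which gives the order $n^{-1-\alpha}$ quoted in the introduction.

*Proof.* Since $n$ is odd, the eigenvalues of $J$ form pairs $\pm x\ne0$. Hence $\det(J-\mathrm is)$ is real, and its sign does not depend on $s$. Its modulus is $P_{n+1}$, where $P_0=1$, $P_1=s$, and $P_{k+1}=sP_k+b_k^2P_{k-1}$. By Cramer's rule, the corner entry of $(J-\mathrm is)^{-1}$ is $\pm b_1\cdots b_n/P_{n+1}$.

Put $w_k=\sqrt{\delta_0/\delta_k}\,P_k/(b_1\cdots b_k)$. The recurrence becomes $c_{k+1}w_{k+1}=s\delta_kw_k+c_kw_{k-1}$. With $y_0=0$ and $y_k=c_k(w_{k-1}+sw_k)/\cosh\theta$, this reads
$$
w_k=\sinh\theta\,w_{k-1}+c_k^{-1}\cosh\theta\,y_{k-1},\qquad y_k=c_k\cosh\theta\,w_{k-1}+\sinh\theta\,y_{k-1}.
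$$
Let $g_0=1$ and $g_k=c_1c_2^{-1}c_3\cdots c_k^{\pm1}$, so that we may take $z_k=g_{k-1}g_k$. Define $\xi_k=(w_k/g_k,\,g_ky_k)^{\mathsf T}$ for even $k$ and $\xi_k=(y_k/g_k,\,g_kw_k)^{\mathsf T}$ for odd $k$. Then $\xi_0=(1,0)^{\mathsf T}$ and $\xi_k=M_{z_k}(\theta)\xi_{k-1}$. Since $g_n^2/(c_1c_n)=z_n/z_1$,
$$
\frac{P_{n+1}}{b_1\cdots b_n}=\frac{y_n\cosh\theta}{\sqrt{c_1c_n}}=\Phi_z(\theta)\cosh\theta .
$$
Lemma A.1 and $ds=\cosh\theta\,d\theta$ give the formula.

For the inequality, consider the product of the two coordinates of $\xi_k$. It equals $z_1\sinh\theta\cosh\theta$ for $k=1$. By Cauchy–Schwarz, each further step multiplies it by at least $(\cosh\theta+\sinh\theta)^2=e^{2\theta}$. Writing $\xi_{n-1}=(a,a')^{\mathsf T}$, we bound the first coordinate of $\xi_n$ by
$$
a\cosh\theta+\frac{a'\sinh\theta}{z_n}\ge2\sqrt{\frac{aa'\sinh\theta\cosh\theta}{z_n}}\ge\sqrt{\frac{z_1}{z_n}}\sinh(2\theta)\,e^{(n-2)\theta}.\qquad∎
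$$

The next lemma is the construction of Montanaro and Shao (2024), with the added observation that it produces a weighted SNA.

**Lemma A.3.** *Some weighted path of length $n$ satisfies $|f_\alpha(J)_{0n}|=E_n(\alpha)$.*

*Proof.* The best approximation $p$ of degree less than $n$ is unique, hence odd. By Chebyshev's theorem, $f_\alpha-p$ takes the values $\pm E_n(\alpha)\neq0$ alternately at $n+1$ points. None of them is $0$, so at least half lie on one side of $0$. Reflecting $(n+1)/2$ consecutive ones gives an alternating set $\lambda_0<\dots<\lambda_n$ symmetric about $0$.

For any prescribed simple spectrum, there is exactly one symmetric tridiagonal matrix with positive off-diagonal entries that is invariant under reversing the indices (Hald, 1976; de Boor and Golub, 1978). Let $J$ be this matrix for $\lambda_0,\dots,\lambda_n$, with off-diagonal entries $b_k$. Negating the diagonal negates the spectrum, so by uniqueness the diagonal is zero.

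The unit eigenvectors satisfy $v_l(n)=\pm v_l(0)$. These signs alternate, because $v_l(0)v_l(n)=b_1\cdots b_n/\prod_{k\ne l}(\lambda_l-\lambda_k)$. As $p(J)_{0n}=0$,
$$
|f_\alpha(J)_{0n}|=\Big|\sum_l(f_\alpha-p)(\lambda_l)\,v_l(0)v_l(n)\Big|=E_n(\alpha).
$$
The corner entry of $f_\alpha(J/\lambda_n)$ has modulus $\lambda_n^{-\alpha}E_n(\alpha)$. It is also at most $\|(f_\alpha-p)(J/\lambda_n)\|\le E_n(\alpha)$, so $\lambda_n=1$. Let $\psi>0$ be the Perron vector of $J$ and put $c_k=b_k\psi_{k-1}\psi_k$. Then $\delta_k=\psi_k^2$ and $J=J(c)$. ∎

## B Appendix for Section 3

*Proof of Proposition 3.1.* The two directed distances are $k+1$ and $k-1$. The path $0^{\rm out},1^{\rm in},k^{\rm out},(k+1)^{\rm in}$ is a component of the split graph. Its SNA has eigenvalues $\pm1$ and $\pm\frac12$. On these, $f_\alpha$ agrees with an odd cubic with leading coefficient $\frac43(1-2^{1-\alpha})$. The corner entries of the first and third powers are $0$ and $\frac14$. ∎

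*Proof of Proposition 3.2.* If $\deg p<n\le\hat d(i,j)$, then $p(H)_{i^{\rm in},j^{\rm out}}=0$. Hence $|(L^\alpha)_{ij}|\le\|(f_\alpha-p)(H)\|$, which gives the first inequality. Lemmas A.2 and A.3 give
$$
E_n(\alpha)\le\frac{\gamma_\alpha}2\int_0^\infty\theta^{\alpha-1}e^{-(n-2-\alpha)\theta}\,d\theta .\qquad∎
$$

### B.1 Proof of Theorem 3.3

Put $q=\Delta-1\ge3$ and $\kappa=1-1/q$.

**Step 1: Graphs from words.** Let $c\in\{1,\dots,q\}^n$ have $c_1=c_n=1$ and no two consecutive entries above $1$. Take layers $V_1,\dots,V_{n-1}$ of size $q$. Join $j$ to all of $V_1$ and $i$ to all of $V_{n-1}$. For $1<k<n$, place a $c_k$-regular bipartite graph between $V_{k-1}$ and $V_k$. This graph is connected and layered, with edge counts $qc_k$. Its degrees are at most $\Delta$, and $d(i,j)=n$.

**Step 2: Imitating a weighted path.** The multiplicative group $\mathcal A=\{4^a9^b:a,b\in\mathbb Z\}$ is dense in $(0,\infty)$. Fix an odd $m\ge4\alpha+10$, target impedances $\zeta\in\mathcal A^m$, and $\eta\in(0,1)$. We let $n\to\infty$ and put $\rho=n/(m-2)$.

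Choose a finite set $\mathcal F\subset\mathcal A$ such that every interval $[(1-\eta)y,y]$, $y>0$, contains a number $q^{2h}\varphi$ with $h\in\mathbb Z$ and $\varphi\in\mathcal F$. Pick such numbers
$$
Z=q^{2h}\varphi\in[1-\eta,1]\cdot\kappa\rho\zeta_1,\qquad Z'=q^{2h'}\varphi'\in[1-\eta,1]\cdot\kappa\rho/\zeta_m .
$$
For large $n$, both $h$ and $h'$ are positive and $O(\log n)$.

Let $a\in\{2,3\}$. When it starts at an odd position, the word $(1,a,1,1)$ divides the impedance by $a^2$, and the word $(1,1,a,1)$ multiplies it by $a^2$. A concatenation of such words, which we call a *junction*, can thus turn any impedance in $\mathcal A$ into any other. Normalize $z_1=Z$ and form $c$ from three parts:

1. The *left block* consists of $h$ copies of $(1,q)$. Its impedances are $Z,Z/q,\dots,q\varphi$, and the next one is $\varphi$.
2. For each $k=2,\dots,m-1$, there follows a junction to $\zeta_k$ and then a run of ones of even length. A last junction leads to $1/\varphi'$.
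3. The *right block* consists of $h'$ copies of $(1,q)$ and a final $1$. Its impedances are $1/\varphi',1/(q\varphi'),\dots,1/Z'$.

The junctions can be taken from a finite list independent of $n$. We can therefore give each run length $\rho+O(\log n)$ and make the total length $n$. The word meets the conditions of Step 1.

**Step 3: The limit.** Fix $t>0$ and put $\theta=t/\rho$. The product of the matrices $M_{z_l}(\theta)$ over a junction tends to the identity. Over the run with impedance $\zeta_k$, it tends to $M_{\zeta_k}(t)$.

For a block of length $\ell$, put $X=\tanh\theta\sum z_l$ and $Y=\tanh\theta\sum z_l^{-1}$, with sums over the block. In each term of the expanded product, factors $z_l\tanh\theta$ and $z_l^{-1}\tanh\theta$ alternate. If $XY<1$, the product is therefore entrywise at most
$$
\frac{\cosh^\ell\theta}{1-XY}\begin{pmatrix}1&Y\\X&1\end{pmatrix}.
$$
In the left block, $X\le\theta Z/\kappa\le t\zeta_1$ and $Y\to0$. In the right block, $Y\le\theta Z'/\kappa\le t/\zeta_m$ and $X\to0$. In both, $\cosh^\ell\theta\to1$. The entrywise upper limits of the two products are thus at most $M_{\zeta_1}(t)$ and $M_{\zeta_m}(t)$.

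All these matrices are nonnegative, and $\sqrt{z_n/z_1}=(ZZ')^{-1/2}$. Hence
$$
\limsup_{n\to\infty}\rho\,\Phi_z(t/\rho)\le\frac{\Phi_\zeta(t)}{(1-\eta)\kappa}.
$$
By Lemma A.2 and $\sinh\theta\ge\theta$,
$$
\rho^\alpha|(L^\alpha)_{ij}|\ge\gamma_\alpha\int_0^\infty\frac{t^\alpha\,dt}{\rho\,\Phi_z(t/\rho)}.
$$
Applying Fatou's lemma and letting $\eta\to0$, we obtain
$$
\liminf_{n\to\infty}n^\alpha W_\alpha(n,\Delta)\ge\kappa(m-2)^\alpha\gamma_\alpha\int_0^\infty\frac{t^\alpha\,dt}{\Phi_\zeta(t)}>0.\tag{2}
$$
Since $\mathcal A$ is dense, another application of Fatou's lemma extends (2) to all $\zeta\in(0,\infty)^m$.

**Step 4: Choosing the target.** Let $\zeta$ be the impedances of the path of length $m$ from Lemma A.3. We have $\sinh^\alpha t-t^\alpha\le\alpha t^{\alpha+1}e^{\alpha t}$ and $\Phi_\zeta(t)\ge2te^{(m-2)t}$. Thus
$$
\gamma_\alpha\int_0^\infty\frac{t^\alpha\,dt}{\Phi_\zeta(t)}\ge E_m(\alpha)-C_\alpha m^{-1-\alpha}.
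$$
Letting $m\to\infty$ in (2) and using Proposition 3.2 gives
$$
\kappa\limsup_m m^\alpha E_m(\alpha)\le\liminf_n n^\alpha W_\alpha(n,\Delta)\le\liminf_n n^\alpha E_n(\alpha)<\infty .
$$
Since $\kappa\to1$ as $\Delta\to\infty$, the limit $\beta_\alpha$ exists, and it is positive by (2). The lower bound for each $\Delta$ follows. So does $n^\alpha W_\alpha(n)\to\beta_\alpha$, because $W_\alpha(n,\Delta)\le W_\alpha(n)\le E_n(\alpha)$.

**Step 5: The upper bound for degree $\Delta$.** Let $u=i^{\rm in}$ and $v=j^{\rm out}$. We may assume that neither is isolated. Then $(H^2)_{uu}=\sum_{w\sim u}(d_ud_w)^{-1}\ge1/\Delta$, and likewise for $v$. Let $p$ attain $E_{n-2}(\alpha)$, and write
$$
f_\alpha=(1-x^2)(f_\alpha-p)+(1-x^2)p+f_{\alpha+2}.
$$
The middle term has degree less than $n$ and contributes nothing to the entry $(u,v)$. By Cauchy–Schwarz, the first contributes at most $E_{n-2}(\alpha)\sqrt{(I-H^2)_{uu}(I-H^2)_{vv}}$. Therefore
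$$
W_\alpha(n,\Delta)\le(1-1/\Delta)E_{n-2}(\alpha)+E_n(\alpha+2).
$$
The last term is $O(n^{-\alpha-2})$ by Proposition 3.2. ∎

### B.2 Proof of Theorem 3.4

*Proof of (a).* Let $R=(H-\mathrm is)^{-1}$ and $g(s)=\operatorname{Re}R_{i^{\rm in},j^{\rm out}}$. We bound $g$ in two ways.

The first bound is an averaging argument known from least squares (Ben-Tal and Teboulle, 1990). Let $B$ be the block of $L$ belonging to the component, and let it have $\ell$ columns. By the Cauchy–Binet formula,
$$
F(B):=\det(s^2+B^{\mathsf T}B)=\sum_{|\mathcal I|=|\mathcal J|}s^{2(\ell-|\mathcal J|)}(\det B_{\mathcal I\mathcal J})^2 .
$$
Moreover, $g(s)=[B(s^2+B^{\mathsf T}B)^{-1}]_{ij}=\frac12\,\partial\log F/\partial B_{ij}$. Singular submatrices contribute neither to $F$ nor to this derivative. Hence $g(s)$ is a convex combination of $0$ and the numbers
$$
(B_{\mathcal I\mathcal J}^{-1})_{ji}=\sqrt{d_i^{\rm in}d_j^{\rm out}}\,(A_{\mathcal I\mathcal J}^{-1})_{ji},
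$$
where $i\in\mathcal I$, $j\in\mathcal J$, and $A_{\mathcal I\mathcal J}$ is invertible.

The last factor is a minor divided by a nonzero integer. The minor is bounded by the number of perfect matchings of a subgraph of the component. There are at most $2^r$ of these, since the symmetric difference with a fixed one maps them injectively into the binary cycle space. Thus $|g(s)|\le K$.

For the second bound, let $m$ be even, let $T_m$ be the Chebyshev polynomial, and put
$$
\chi(x)=\frac{T_m(x)}{T_m(\mathrm is)},\qquad p(x)=\frac{1-\chi(x)}{x-\mathrm is}.
$$
Then $p$ is a polynomial of degree $m-1$. Since $|T_m(\mathrm i\sinh\theta)|=\cosh m\theta$,
$$
(I-\chi(H))R=p(H),\qquad\|\chi(H)\|\le1/\cosh m\theta,\qquad\|R\|\le1/s.\tag{3}
$$
Taking $m=n-1$ gives $|g(s)|\le1/(s\cosh((n-1)\theta))$.

Now split the integral in Lemma A.1 at $\theta_0=4\log(en/K)/n\le4$. The part below $\theta_0$ is at most $K\sinh^{1+\alpha}\theta_0\le C_\alpha K\theta_0^{1+\alpha}$. Since $n-2-\alpha\ge n/2$, the remaining part is at most
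$$
2\int_{\theta_0}^\infty\theta^{\alpha-1}e^{-n\theta/2}\,d\theta\le2e^{-n\theta_0/4}\,\Gamma(\alpha)(4/n)^\alpha\le C_\alpha Kn^{-1-\alpha}.\qquad∎
$$

*Proof of (b).* Let $c$ consist of $r/2$ copies of $(1,2,2,2)$, a run of $n-4r-1$ ones, another $r/2$ copies of $(1,2,2,2)$, and a final $1$. These are the edge counts of a path in which $r$ segments of length three have been doubled into hexagons. This layered graph has the required properties.

Normalize $z_1=2^r$. A copy of $(1,2,2,2)$ has impedances $z,z/2,z/2,z/2$, and the next impedance is $z/4$. Hence the run has impedance $1$, and $z_n=2^{-r}$. The numbers $\omega_k=\max(z_k,z_k^{-1})$ sum to at most $n+7\cdot2^r\le8n$.

The row sums of $M_{z_k}(\theta)$ are at most $\cosh\theta+\omega_k\sinh\theta\le e^{\omega_k\theta}$. Thus $\Phi_z(\theta)\le2^{-r}e^{8n\theta}$, and Lemma A.2 gives
$$
|(L^\alpha)_{ij}|\ge\gamma_\alpha\Gamma(1+\alpha)\,2^r(8n)^{-1-\alpha}.\qquad∎
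$$

## C Appendix for Section 4

### C.1 Proof of Theorem 4.1

Obtain $H'$ from $H$ by setting to zero the rows and columns of both copies of every node in $S$. Then $\|H'\|\le1$ and $\operatorname{rank}(H-H')\le4|S|$. Put $R'=(H'-\mathrm is)^{-1}$ and
$$
\Xi=R-R'=R(H'-H)R'.
$$
This matrix has rank at most $4|S|$ and norm at most $2/s$. Hence $\|\Xi\|_F\le4\sqrt{|S|}/s$.

Apply (3) to both $H$ and $H'$, with $m=2\lfloor n/4\rfloor$. The matrix
$$
(I-\chi(H))\,\Xi\,(I-\chi(H'))=p(H)(H'-H)p(H')
$$
vanishes beyond distance $2m-1<n$ in the split graph. Also, $R'_{i^{\rm in},j^{\rm out}}=0$ whenever $S$ separates $i$ and $j$. At every pair in the sum, $R$ therefore agrees with
$$
\chi(H)\Xi+\Xi\chi(H')-\chi(H)\Xi\chi(H').
$$
The Frobenius norm of this matrix is at most $12\sqrt{|S|}/(s\cosh m\theta)$. By Lemma A.1 and Minkowski's inequality, the square root of the sum is at most
$$
12\gamma_\alpha\sqrt{|S|}\int_0^\infty\frac{\sinh^{\alpha-1}\theta\,\cosh\theta}{\cosh m\theta}\,d\theta\le\frac{24\gamma_\alpha\Gamma(\alpha)\sqrt{|S|}}{(m-1-\alpha)^{\alpha}}.
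$$
Finally, $m-1-\alpha\ge n/4$. ∎

### C.2 Proof of Theorem 4.2

*Upper bound in (a).* By Theorem 4.1, it suffices to separate all pairs with $d(i,j)\ge n$ using at most $\varepsilon N$ nodes, where $\varepsilon=5\log N/n$. If $\varepsilon>1$, take all nodes. Otherwise we use ball growing (Awerbuch, 1985).

In the remaining graph, grow a ball until the next sphere has at most $\varepsilon$ times as many nodes as the ball. Put that sphere into $S$, remove the ball and the sphere, and repeat. Then $|S|\le\varepsilon N$. Every radius is at most $\log N/\log(1+\varepsilon)\le2n/5$, so no ball contains two nodes at distance $n$ or more.

*Upper bound in (b).* Klein et al. (1993) prove that, for every integer $\ell\ge1$, one can delete $O(N/\ell)$ edges from a planar graph so that nodes in the same remaining component are at distance $O(\ell)$ in the original graph. Take $\ell$ to be a small multiple of $n$, and put one endpoint of each deleted edge into $S$. For bounded $n$, take all nodes instead. Then $|S|=O(N/n)$, and Theorem 4.1 applies.

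*Upper bound in (c).* Identify the nodes with their images $x\in\{0,1\}^D$. Let $\phi(x)=\sum_a\sigma_ax_a$, with independent uniform signs $\sigma_a$. Along an edge, $\phi$ changes by $\pm1$. A pair $i,j$ is therefore separated by at least $|\phi(i)-\phi(j)|$ level sets of $\phi$. Summing Theorem 4.1 over the level sets gives
$$
\sum_{d(i,j)\ge n}|\phi(i)-\phi(j)|\,|(L^\alpha)_{ij}|^2\le C_\alpha Nn^{-2\alpha}.
$$
Now take expectations and use Khintchine's inequality, $\mathbb E|\phi(i)-\phi(j)|\ge\sqrt{d(i,j)/3}$.

*Lower bounds.* Put $D=2n+1$. Both graphs are layered by the distance from any node $j$, with layers $0,\dots,D$. The squared norm of $L^\alpha e_j$ on layer $k$ is $f_\alpha(J)_{0k}^2$. The data of $J$ are as follows, with $1\le l\le(D+1)/2$.

| Graph | Off-diagonal entries | Positive eigenvalues |
|---|---|---|
| Cycle | $b_1=b_D=2^{-1/2}$, otherwise $b_k=1/2$ | $\sin\frac{\pi(2l-1)}{2D}\ge\frac{2l-1}D$ |
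| Hypercube | $b_k=\sqrt{k(D+1-k)}/D$ | $\frac{2l-1}D$ |

For even $a$, let $Q_a(s)$ be the modulus of the determinant of $J-\mathrm is$ restricted to the indices $a,\dots,D$, with $Q_{D+1}=1$. It is the product of $s^2+x^2$ over the positive eigenvalues $x$ of the corresponding block of $J$. Hence
$$
Q_a(s)\ge Q_a(0)=(b_{a+1}b_{a+3}\cdots b_D)^2,\qquad
\frac{Q_0(s)}{Q_0(0)}\le\prod_{l\ge1}\Big(1+\frac{D^2s^2}{(2l-1)^2}\Big)=\cosh\frac{\pi Ds}2 .
$$
Let $k\in[n,D]$ be odd. By Cramer's rule, the entry $(0,k)$ of $(J-\mathrm is)^{-1}$ is real, has constant sign, and has modulus $b_1\cdots b_kQ_{k+1}(s)/Q_0(s)$. Lemma A.1 now yields
$$
|f_\alpha(J)_{0k}|\ge c_\alpha D^{-1-\alpha}\,\frac{b_2b_4\cdots b_{k-1}}{b_1b_3\cdots b_k}.\tag{4}
$$
For the cycle, the last fraction is at least $1$. For the hypercube, $b_l^2\ge b_{l-1}b_{l+1}$, so it is at least $(b_1b_k)^{-1/2}\ge D^{1/4}$. Squaring and summing over the $(n+3)/2$ values of $k$ proves both lower bounds. ∎

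*Proof of Remark 4.3.* The vector $L^\alpha e_j$ is constant on layer $n$, which has at least $2^D/(D+1)$ nodes. By (4), its $\ell^1$-norm is at least $2^{D/2}D^{-C_\alpha}$. The ball of radius $D/4$ has at most $2^{0.82D}$ nodes. Since $\|L^\alpha e_j\|\le1$, this ball contributes at most $2^{0.41D}$ to the $\ell^1$-norm. ∎

## D Appendix for Section 5

*Proof of Proposition 5.1.* By Jackson's theorem, a function on $[-1,1]$ with modulus of continuity $\omega$ is within $C\omega(1/n)$ of a polynomial of degree less than $n$, for an absolute constant $C$. The function $\exp(\mathrm itf_\alpha)$ has $\omega(h)\le2th^\alpha$. The first claim follows as in Proposition 3.2.

For the second, join two nodes by $m$ internally disjoint paths of length $n-2$, and attach a leaf to each of these two nodes. This planar graph is layered, with $c=(1,m,\dots,m,1)$.

Put $\sigma=(-1)^{(n-1)/2}$. Define $v_k=0$ for even $k$, $v_k=(-1)^{(k-1)/2}\sqrt{\delta_k}$ for odd $k<n$, and $v_n=\sigma m$. Direct substitution shows $Jv=e_0$. Since $\delta_k\le2m$, the matrix $B=(mJ)^{-1}$ satisfies $\|Be_0-\sigma e_n\|\le\sqrt{n/m}$. By symmetry, the same holds with $0$ and $n$ exchanged. The vectors $w_\pm=(e_0\pm\sigma e_n)/2$ therefore satisfy
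$$
\|(B\mp I)w_\pm\|\le\sqrt{n/m}.
$$

At time $t=\frac\pi2m^\alpha$, we have $\exp(\mathrm itf_\alpha(J))=F(B)$, where $F(y)=\exp(\frac{\mathrm i\pi}2f_\alpha(1/y))$. The function $F$ is bounded and smooth near $\pm1$, so $|F(y)\mp\mathrm i|\le C_\alpha|y\mp1|$ for all $y\neq0$. The spectral theorem gives $\|F(B)w_\pm\mp\mathrm iw_\pm\|\le C_\alpha\sqrt{n/m}$. Adding the two estimates,
$$
\|\exp(\mathrm itf_\alpha(J))e_0-\mathrm i\sigma e_n\|\le2C_\alpha\sqrt{n/m}.
$$
Taking $m=\lceil4C_\alpha^2n/\varepsilon^2\rceil$ completes the proof. ∎
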